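# Steady three-dimensional Navier–Stokes flows with arbitrary fluxes: controls of vanishing $L^r$-cost and $W^{1,q}$-solutions for exponents slightly above one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the steady Navier–Stokes equations without body force in a smooth bounded three-dimensional domain. We show that there is an absolute constant $d<1$ with the following property. Every smooth flow can be approximated in the interior by smooth flows whose boundary values converge in $L^r(\Gamma)$, $1\le r<2-d$, to any prescribed smooth field with the same fluxes through the boundary components. These flows converge to a solution in $W^{1,q}(\Omega)$, $1\le q<(3-d)/2$, which has the prescribed trace and is smooth outside a compact subset of the boundary of dimension at most $d$. In particular, Leray's flux problem with smooth data is solvable in this class, without symmetry or smallness assumptions. Moreover, for controls acting on the whole boundary, neither the state nor lift and drag admit a bound in terms of these $L^r$-norms. We do not obtain a finite Dirichlet integral, and the case $r=2$ is not covered.

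**Keywords.** Navier–Stokes equations, Dirichlet boundary control, very weak solutions, Leray's problem, a-priori bounds, lift and drag.

**AMS subject classifications.** Primary: 35Q30, Secondary: 76D55, 76D03

## 1 Introduction

This article asks how strongly a steady flow is restricted by its Dirichlet data when these are measured in a Lebesgue norm. Let $\Omega\subset\mathbb R^3$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\mathbf n$, and let $\nu>0$. The velocity $y$ and the pressure $p$ satisfy
$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\qquad \operatorname{div}y=0\quad\text{in }\Omega,\tag{1.1}$$
$$y=g+u\quad\text{on }\Gamma.\tag{1.2}$$
Here $g$ is given, and the control $u$ is supported in a relatively open set $\Gamma_c\subset\Gamma$. Lift and drag of a body with boundary $\Gamma_b$ are components of the force
$$\mathcal F(y)=-\int_{\Gamma_b}\Big(\nu\frac{\partial y}{\partial\mathbf n}-p\,\mathbf n\Big)d\gamma.\tag{1.3}$$

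John and Wachsmuth [9] maximize the lift under a drag constraint with controls in $L^2(\Gamma)$. They use the very weak solutions of [7, 13] and meet two restrictions. First, they lack a bound of the state by the Lebesgue norm of the control, so they cannot show that the objective is bounded. Second, they must assume zero flux through each component of $\Gamma$ in order to have a state for large data.

The second restriction is Leray's problem [12]. Solvability is known for small fluxes [6], for plane and axisymmetric flows [11, 18], for helical flows (see the account in [18]), and, apart from exceptional values, for data close to potential flows [15]. For general data in a general three-dimensional domain it is open. Convex integration gives stationary three-dimensional weak solutions of finite kinetic energy [2, 19], but these are singular inside the fluid.

We treat both questions for exponents slightly above one. There is an absolute constant $d<1$ such that the following holds.

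* For every smooth $g$ with zero total flux, (1.1) has a solution in $W^{1,q}(\Omega)$, $1\le q<(3-d)/2$, with trace $g$. It is smooth in $\Omega$, and smooth up to $\Gamma$ outside a compact set of dimension at most $d$.
* For the same data, (1.1)–(1.2) has a solution in $C^\infty(\bar\Omega)$ for some tangential $u$ that is arbitrarily small in $L^r(\Gamma)$, $1\le r<2-d$.
* If $g=0$ and $\Gamma_c=\Gamma$, such controls produce every value of lift and drag up to an arbitrarily small error.

All three statements follow from one approximation theorem, stated in Section 3. Our $d$ is close to one. Leray's problem in $H^1(\Omega)$ and the a-priori bound for large data in $L^2(\Gamma)$ are not settled here.

The proof uses steady streaming [14]: seen from a distance, Reynolds stress near a wall acts as a slip velocity. In Section 4 we use this effect to exchange suction and blowing for tangential data. In Section 5 we find a tangential control whose effective slip exceeds its $L^1$-norm. The gain is cubic in the amplitude and comes from the resonance of Jeffery–Hamel flows in the half-plane, studied in [5, 8]. In Section 6 we replace a given slip by many small copies of this control, each copy by still smaller copies, and so on. Because of the gain, the number of copies of size $h$ is only of order $h^{-d}$. For scalar semilinear equations, very weak solutions with boundary singularities slightly above a resonant exponent were constructed by del Pino, Musso and Pacard [3].

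## 2 Preliminary results

### 2.1 Notation

We write $N=-\mathbf n$ and $z(x)=\operatorname{dist}(x,\Gamma)$. The subscript $\tau$ denotes tangential parts. For matrices, $(s\otimes N)_{ij}=s_iN_j$ and $(\operatorname{div}F)_i=\partial_jF_{ij}$. The space of solenoidal fields in $H^1_0(\Omega)^3$ is $\mathbf V$. Unless stated otherwise, smooth means smooth on $\bar\Omega$. Replacing $(y,p)$ by $(y/\nu,p/\nu^2)$, we take $\nu=1$ in all proofs.

We use local regularity in the following form [6, 10]. On $\Omega\cap B_{1/2}$, the derivatives of a smooth solution are bounded in terms of its supremum on $\Omega\cap B_1$ and of derivatives of $\Gamma$ and of the boundary values in $B_1$. No bound on the pressure is needed.

### 2.2 The Green tensor

The Green tensor $G$ of the Stokes system in $\Omega$ satisfies [6, 16]
$$|\nabla_x^i\nabla_{x'}^jG(x,x')|\le C_{ij}|x-x'|^{-1-i-j}.\tag{2.1}$$
For a matrix-valued measure $\mu$ on $\bar\Omega$ put
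$$\mathcal G\mu(x)=\int\nabla_{x'}G(x,x'):d\mu(x').$$
Thus $\mathcal GF$ is the Stokes flow with force $-\operatorname{div}F$ and zero boundary values. Since $G$ is solenoidal and vanishes on $\Gamma$, for $x'\in\Gamma$ and any matrix $B$ we have
$$\nabla_{x'}G(x,x'):B=P(x,x')\,(BN(x'))_\tau,\qquad |P(x,x')|\le Cz(x)|x-x'|^{-3},\tag{2.2}$$
where $P=\partial_NG$. The Stokes flow with tangential boundary values $u$ is $Pu=\mathcal G(u\otimes N\,d\gamma)$.

The same facts hold in the half-space $\mathbb R^3_+$, where we write $G_0,\mathcal G_0,P_0$. Magnify $\Omega$ by $1/h$ about a boundary point and flatten the boundary. As $h\to0$, the rescaled Green tensors converge to $G_0$ with all derivatives, locally uniformly off the diagonal and uniformly in the boundary point. Indeed, (2.1) gives compactness, and the decaying Green tensor of the half-space is unique.

The next two lemmas hold in $\Omega$ and in $\mathbb R^3_+$.

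**Lemma 2.1.** *Let $x_0\in\Gamma$, $r=|x-x_0|$ and $|F|\le h^{3/2}(h+r)^{-7/2}$. Let $\mu=F\,dx+\mu_0$, where $\mu_0$ is supported in $B_h(x_0)$ and has total variation at most $h$. Then $|\mathcal GF|\le Ch(h+r)^{-2}$, and*
$$\big|\mathcal G\mu(x)-P(x,x_0)\big(\mu(\bar\Omega)N(x_0)\big)_\tau\big|\le Ch^{3/2}r^{-5/2}\qquad(r\ge2h).$$

*Proof.* The first bound follows from (2.1). By (2.2), the difference in the second is the integral of $\nabla_{x'}G(x,x')-\nabla_{x'}G(x,x_0)$ against $\mu$. For $|x'-x_0|\le r/2$ this kernel is at most $C|x'-x_0|r^{-3}$. Elsewhere it is at most $C(|x-x'|^{-2}+r^{-2})$. Integration gives the claim. $\square$

**Lemma 2.2.** *Let $x_i\in\Gamma$ have mutual distances at least $\ell$, and let $\Gamma_i\subset\Gamma\cap B_{2\ell}(x_i)$ be disjoint. Let $u$ be tangential and supported in $\bigcup\Gamma_i$, and let $s_i$ be the tangential part at $x_i$ of $\int_{\Gamma_i}u\,d\gamma$. If $x_{i_0}$ is a point nearest to $x$ and $\rho=|x-x_{i_0}|$, then*
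$$\Big|Pu(x)-\sum_{i\ne i_0}P(x,x_i)s_i\Big|\le C\|u\|_\infty\frac{\ell}{\ell+\rho}.$$

*Proof.* Let $\|u\|_\infty=1$. A cell with $|x-x_i|\ge4\ell$ contributes at most $C\ell^3|x-x_i|^{-3}$ if $i\neq i_0$, and at most $C\ell^2\rho^{-2}$ if $i=i_0$. These terms add up to the asserted bound. The remaining cells are bounded in number and occur only if $\rho<4\ell$. Each contributes at most $C$, by (2.2) and because $|x-x_i|\ge\ell/2$ for $i\ne i_0$. $\square$

### 2.3 Non-singular families

For smooth $y$, the operator $A_yv=-\Delta v+\operatorname{div}(y\otimes v+v\otimes y)$ from $\mathbf V$ to $\mathbf V'$ is Fredholm of index zero. Non-singularity in the sense of [9] amounts to its invertibility. We avoid this assumption by a finite-rank modification.

Fix a smooth solution $\bar y$ of (1.1) and let $l=\dim\ker A_{\bar y}$. Choose a map $\mathcal L$ into $\mathbb R^l$, given by integration against fields in $C_c^\infty(\Omega)^3$, that is injective on this kernel. Choose $f_1,\dots,f_l\in C_c^\infty(\Omega)^3$ spanning a complement of the range. With $\Pi v=\sum_i(\mathcal Lv)_if_i$, the operator $A_{\bar y}+\Pi$ is invertible.

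**Definition 2.3.** A family $(y_\theta)$, $\theta\in\mathbb R^l$, $|\theta|\le\varrho$, is *non-singular* if it is continuous with values in $C^\infty(\bar\Omega)^3$, each $A_{y_\theta}+\Pi$ is invertible, and each $y_\theta$ solves
$$-\Delta y+\operatorname{div}(y\otimes y)+\nabla p+\Pi(y-\bar y)=0,\qquad\operatorname{div}y=0.\tag{2.3}$$

**Lemma 2.4.** *Let $\Gamma'\subset\Gamma$ be a small open disc. For small $\varrho$ there is a non-singular family with $y_0=\bar y$ and $\mathcal L(y_\theta-\bar y)=\theta$. The traces of $y_\theta-\bar y$ lie in a finite-dimensional space of fields in $C^\infty_c(\Gamma')^3$ with zero flux.*

*Proof.* An element $\lambda\in\mathbf V$ annihilating the range of $A_{\bar y}$ is smooth and solves
$$-\Delta\lambda-(\bar y\cdot\nabla)\lambda+(\nabla\bar y)^T\lambda+\nabla\pi=0.$$
Suppose it also annihilates $A_{\bar y}v$ for all smooth solenoidal $v$ with trace supported in $\Gamma'$. Then $\partial_{\mathbf n}\lambda-\pi\mathbf n=0$ on $\Gamma'$, after a constant is added to $\pi$. Hence the extension of $(\lambda,\pi)$ by zero across $\Gamma'$ is again a solution. The equation and its divergence give
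$$|\Delta\lambda|+|\Delta\pi|\le C(|\lambda|+|\nabla\lambda|+|\nabla\pi|).$$
Unique continuation [1] yields $\lambda=0$; compare [4].

Thus there are $v_1,\dots,v_l$ of this kind such that $(A_{\bar y},\mathcal L)$ is an isomorphism from $\mathbf V\oplus\operatorname{span}\{v_i\}$ onto $\mathbf V'\times\mathbb R^l$. The inverse function theorem solves the Navier–Stokes system with force $-\sum\theta_if_i$ together with $\mathcal L(y-\bar y)=\theta$. This gives (2.3). Elliptic regularity gives continuity in $C^\infty$, and invertibility persists for small $\theta$. $\square$

## 3 The approximation theorem

**Theorem 3.1.** *There is an absolute constant $d\in(0,1)$ with the following property. Let $\bar y$ be a smooth solution of (1.1), let $g\in C^\infty(\Gamma)^3$, and let $\Gamma_c\subset\Gamma$ be non-empty and relatively open. Assume that $\bar y|_\Gamma-g$ has compact support in $\Gamma_c$ and zero flux through each component of $\Gamma_c$. Let $K\subset\Omega$ be compact, $j\in\mathbb N$ and $\eta>0$.*

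*Then there are a compact set $\Sigma\subset\Gamma_c$ of upper box dimension at most $d$, tangential controls $u_k\in C_c^\infty(\Gamma_c)^3$, and smooth solutions $y_k$ of (1.1) with $y_k=g+u_k$ on $\Gamma$, such that:*

*(a) $\|y_k-\bar y\|_{C^j(K)}\le\eta$ for all $k$;*

*(b) $u_k\to0$ in $L^r(\Gamma)$ for $1\le r<2-d$;*

*(c) $y_k$ converges in $C^\infty_{\rm loc}(\bar\Omega\setminus\Sigma)$ and in $W^{1,q}(\Omega)\cap L^{2q}(\Omega)$ for $1\le q<(3-d)/2$. The limit $y$ solves (1.1), has trace $g$, and satisfies $|y|\le C/\operatorname{dist}(\cdot,\Sigma)$.*

The proof occupies Sections 4–6. By (b) and (c), the limit also satisfies the very weak formulation [9, (2.2)] with boundary data $g$, for smooth test functions. Statement (b) cannot hold with $r=2$, because solutions with small data in $L^2(\Gamma)$ are unique and small [13].

**Corollary 3.2.** *Let $g\in C^\infty(\Gamma)^3$ satisfy $\int_\Gamma g\cdot\mathbf n\,d\gamma=0$. Then (1.1) has infinitely many solutions with trace $g$ and the regularity in Theorem 3.1(c). Moreover, (1.1)–(1.2) has smooth solutions for a sequence of smooth tangential controls that tends to zero in $L^r(\Gamma)$, $1\le r<2-d$.*

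*Proof.* Let $\phi$ be harmonic with $\partial_{\mathbf n}\phi=g\cdot\mathbf n$. For every constant vector $e$, the field $\bar y=\nabla\phi+e$ solves (1.1) and has the same fluxes as $g$. Apply Theorem 3.1 with $\Gamma_c=\Gamma$. By (a), sufficiently distant vectors $e$ give different solutions. $\square$

**Corollary 3.3.** *Let $g=0$, $\Gamma_c=\Gamma$ and $1\le r<2-d$.*

*(i) For every ball $B\Subset\Omega$ there are smooth solutions of (1.1)–(1.2) with tangential controls $u_k\to0$ in $L^r(\Gamma)$ and $\|y_k\|_{L^1(B)}\to\infty$.*

*(ii) Let $\Gamma_b$ be the boundary of a bounded component of $\mathbb R^3\setminus\bar\Omega$, and let $F_0\in\mathbb R^3$. There are smooth solutions with tangential controls $u_k\to0$ in $L^r(\Gamma)$ and $\mathcal F(y_k)\to F_0$.*

*Proof.* For (i), apply the theorem to large constant fields $\bar y$.

For (ii), let $\varphi$ be smooth and solenoidal, equal to a constant $e$ near $\Gamma_b$ and to zero near $\Gamma\setminus\Gamma_b$. If $y\cdot\mathbf n=0$ on $\Gamma_b$, the reformulation [9, (2.10)] reads
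$$\mathcal F(y)\cdot e=\int_\Omega(y\cdot\Delta\varphi+y\otimes y:\nabla\varphi)\,dx.$$
The integrand is supported in a fixed compact subset of $\Omega$. Landau solutions have zero mass flux and arbitrary momentum flux [17]. So there is one, with its singularity inside the body, for which the right-hand side equals $F_0\cdot e$ for all $e$. Take it as $\bar y$, let $\eta\to0$, and choose a diagonal sequence. $\square$

In particular, in the setting of (ii) and without pointwise control constraints, lift minus an $L^r$-cost is unbounded above under every drag constraint.

## 4 Removal of the normal component

Let $S$ be a smooth function on an open patch $\Gamma'\subset\Gamma$ with $\nabla_\Gamma S\ne0$. Put $e_\parallel=\nabla_\Gamma S/|\nabla_\Gamma S|$ and $e_\perp=N\times e_\parallel$.

**Lemma 4.1.** *There is an absolute constant $\beta_*>0$ with the following property. Let $(y_\theta)$ be a non-singular family. Let $\beta_\theta$ be smooth functions, continuous in $\theta$ with values in $C^\infty$, supported in a fixed compact subset of $\Gamma'$, with $|\beta_\theta|\le\beta_*$. Then for small $h>0$ there are non-singular families $(y_\theta^h)$ with*
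$$y_\theta^h\cdot N=y_\theta\cdot N+\operatorname{div}_\Gamma(\beta_\theta e_\perp)\quad\text{on }\Gamma.$$
*The traces of $y_\theta^h-y_\theta$ are supported in a fixed compact subset of $\Gamma'$. As $h\to0$, $y^h_\theta\to y_\theta$ in $C^\infty_{\rm loc}(\Omega)$, uniformly in $\theta$.*

*Proof. The cell problem.* Consider fields $V=(V_\parallel,V_\perp,V_N)$ depending on $(X,Z)\in(\mathbb R/2\pi\mathbb Z)\times(0,\infty)$. A bar denotes the mean in $X$. For $b$ of mean zero, the problem
$$-\Delta V+\nabla\pi=f,\qquad\partial_XV_\parallel+\partial_ZV_N=f_0,\qquad(V-\bar V)|_{Z=0}=b\tag{4.1}$$
is uniquely solvable in Hölder spaces of functions decaying like $e^{-\gamma Z}$, uniformly for $\gamma\in[1/4,1/2]$. For the non-zero Fourier modes it is the Dirichlet problem for the Stokes system, whose decay rates are at least one. The mean values are found by integration from $Z=\infty$.

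The implicit function theorem therefore solves (4.1) with $f=-(V\cdot\nabla)V$, $f_0=0$ and $b=(\alpha\cos X,\beta\sin X,0)$ for small $\alpha,\beta$. The solution is smooth in all variables and parameters. The pair $(V_\parallel,V_N)$ does not depend on $\beta$, and $V_\perp$ is linear in $\beta$. The reflection $X\mapsto\pi-X$ gives $\bar V_\parallel=0$, and the divergence equation gives $\bar V_N=0$.

To first order, $V_N=\alpha Ze^{-Z}\sin X$ and $V_\perp=\beta e^{-Z}\sin X$. Since $\partial_Z\bar V_\perp=\overline{V_NV_\perp}$, we obtain
$$\int_0^\infty\bar V_\perp\,dZ=\beta\,m(\alpha),\qquad m(\alpha)=-\alpha/8+O(\alpha^2).$$
Fix a small absolute $\alpha_*>0$. Take $\alpha\in C_c^\infty(\Gamma';[0,\alpha_*])$ equal to $\alpha_*$ on the supports of the $\beta_\theta$, and take $\beta=\beta_\theta/m(\alpha_*)$. This defines $V^0(x,X,Z)$ for $x\in\Gamma$, with $\int_0^\infty\bar V^0dZ=\beta_\theta e_\perp$.

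*An approximate solution.* In normal coordinates $(x,z)$, add to $y_\theta$ the layer
$$v_h=\frac{|\nabla_\Gamma S|}{h}\sum_{i=0}^3h^iV^i\Big(x,\frac Sh,\frac{|\nabla_\Gamma S|\,z}{h}\Big),$$
cut off at a fixed small distance from $\Gamma$. Add a corresponding pressure of leading order $h^{-2}$. Insert these in (2.3), and expand the metric and $y_\theta$ in powers of $z$.

The leading terms cancel by the cell problem. Each further order is the cell problem linearized at $V^0$, with $b=0$ and exponentially decaying right-hand sides determined by the earlier terms. It is solvable because $V^0$ is small; powers of $Z$ are absorbed by decreasing $\gamma$ slightly. The remaining errors in both equations are $O(h)$ in the supremum norm.

The normal trace of $v_h$ has no oscillating part. Averaging the divergence equation in $X$ and integrating along normals shows that this trace is $\operatorname{div}_\Gamma(\beta_\theta e_\perp)+O(h)$ in $C^1(\Gamma)$. A Stokes correction of size $O(h)$ in $W^{1,4}(\Omega)$, with zero tangential trace, makes the divergence and the normal trace exact. Since $\|v_h\|_{L^2}=O(h^{-1/2})$, the residual of (2.3) is then $O(h^{1/2})$ in $\mathbf V'$.

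*The exact solution.* Let $E_hv=\operatorname{div}(v_h\otimes v+v\otimes v_h)$. We have
$$z|v_h|\le C\big(\alpha_*+\beta_*/|m(\alpha_*)|\big)+O(h)$$
with absolute $C$. Hardy's inequality in a thin collar gives $\|E_h\|_{\mathbf V\to\mathbf V'}\le1/2$, if first $\alpha_*$ and then $\beta_*$ are small absolute constants. Testing on compactly supported fields shows that $E_h\to0$ strongly.

Write $A_{y_\theta}+\Pi=A_0+T_\theta$, where $A_0$ is the Stokes operator and $T_\theta$ is compact. Then $(A_0+E_h)^{-1}T_\theta\to A_0^{-1}T_\theta$ in norm, uniformly in $\theta$. So the linearization at the approximate solution has a uniformly bounded inverse. The contraction principle gives an exact solution at distance $O(h^{1/2})$ in $\mathbf V$. It is continuous in $\theta$ and has invertible linearization. Elliptic regularity completes the proof. $\square$

## 5 An amplifying control in the half-space

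Let $\varphi\ge0$ be a bounded function on $\mathbb R^2$ with integral one, supported in the disc of radius $1/2$. For small $\sigma\in\mathbb R^2$, the contraction principle solves
$$Y_\sigma=P_0(\varphi\sigma)+\mathcal G_0(Y_\sigma\otimes Y_\sigma),\tag{5.1}$$
with $|Y_\sigma|\le C|\sigma|(1+|x|)^{-2}$ and $|\partial_\sigma Y_\sigma|\le C(1+|x|)^{-2}$. By Lemma 2.1, the far field of $Y_\sigma$ is $P_0(x,0)\Psi(\sigma)$, where
$$\Psi(\sigma)=\sigma+\int_{\mathbb R^3_+}(Y_\sigma)_\tau\,(Y_\sigma)_3\,dx.$$

**Lemma 5.1.** *There are $c_0>0$ and a finite union $A$ of squares of a grid, contained in the disc of radius $1/2$, such that for $\varphi=1_A/|A|$ and all small $\sigma$*
$$\sigma\cdot\Psi(\sigma)\ge|\sigma|^2+c_0|\sigma|^4.$$

*Proof. Expansion in the amplitude.* Let $|\sigma|=1$, $y=P_0(\varphi\sigma)$ and $z=x_3$. The Fourier transform in $(x_1,x_2)$ is
$$\hat y(\xi,z)=\hat\varphi(\xi)\,a(z\xi)\,e^{-z|\xi|},\qquad a(\xi)=\Big(\sigma-\frac{(\sigma\cdot\xi)\xi}{|\xi|},\,-i\sigma\cdot\xi\Big).$$
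As $a_\tau$ is even and $a_3$ is odd, $\int y_\tau y_3\,dx=0$. Let $\lambda$ be the Stokes flow with zero boundary values and force $\sigma y_3+(\sigma\cdot y)e_3$. Iterating (5.1) once and using the symmetry of $G_0$, we get
$$\sigma\cdot\Psi(t\sigma)=t+t^3T(\sigma)+O(t^4),\qquad T(\sigma)=\int y\otimes y:\nabla\lambda\,dx.$$
It suffices to make $T$ positive on the unit circle. Its sign is unchanged by dilations and positive multiples of $\varphi$, so we may ignore the normalization.

Solving the ordinary differential equations in $z$ gives
$$\widehat{\nabla\lambda}(\zeta,z)=\hat\varphi(\zeta)\,|\zeta|^{-1}B(\zeta/|\zeta|,z|\zeta|)\,e^{-z|\zeta|},$$
where $B$ is a polynomial in its last argument with continuous coefficients. Because $\lambda$ is solenoidal and vanishes on the wall, only the entries $(1,3)$ and $(2,3)$ of $B(\cdot,0)$ can be non-zero. With $\zeta=-\xi-\eta$ and the symmetric tensor product $\odot$,
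$$T=\frac1{(2\pi)^4}\int_0^\infty z\iint H(z\xi,z\eta)\,\hat\varphi(\xi)\hat\varphi(\eta)\hat\varphi(\zeta)\,d\xi\,d\eta\,dz,\tag{5.2}$$
$$H(\xi,\eta)=|\zeta|^{-1}\,a(\xi)\odot a(\eta):B(\zeta/|\zeta|,|\zeta|)\;e^{-|\xi|-|\eta|-|\zeta|}.$$
The entries $(1,3)$ and $(2,3)$ of $a(\xi)\odot a(-\xi)$ vanish, and $a$ is Lipschitz. Hence $|H|\le Ce^{-(|\xi|+|\eta|+|\zeta|)/2}$. Also, $H$ is continuous where $\xi,\eta,\zeta\ne0$.

*Thin rectangles.* Let $A_1$ be a translate of $[0,\omega]\times[0,1]$ and $A_2$ a disjoint translate of $[0,1]\times[0,\omega]$. Take $\varphi=\omega^{-1}(1_{A_1}+1_{A_2})$. Up to a phase, the transform of the first summand is $\hat\chi(\omega\xi_1)\hat\chi(\xi_2)$, where $\chi=1_{[0,1]}$. Note that $\hat\chi\in L^{3/2}$, so $\hat\chi(\xi_2)\hat\chi(\eta_2)\hat\chi(\zeta_2)$ is integrable.

The range $z>1$ contributes $O(1)$ to (5.2), since $\hat\varphi$ is bounded. So does $z<\omega$, since $\|\hat\varphi\|_{3/2}^3\le C\omega^{-2}$.

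Consider a term involving both rectangles, say $A_1,A_1,A_2$. Integrating in $\xi_2,\eta_2,\zeta_1,\xi_1$ bounds its integrand in $z$ by $C\log^3(2/z)$. All mixed terms are therefore $O(1)$.

In the term involving only $A_1$, rescale $\xi_1,\eta_1$ by $z$. The integrand becomes $z^{-1}$ times a bounded function. By dominated convergence, as $z\to0$ and $\omega/z\to0$ this function tends to
$$c(\alpha,\beta)=\frac1{(2\pi)^2}\iint H\big((\xi_1,0),(\eta_1,0)\big)\,d\xi_1\,d\eta_1,\qquad\sigma=(\alpha,\beta).$$
Treating $A_2$ in the same way, we find, uniformly in $\sigma$,
$$T(\sigma)=\big(c(\alpha,\beta)+c(\beta,\alpha)+o(1)\big)\log(1/\omega)\qquad(\omega\to0).\tag{5.3}$$

*The constant.* By Plancherel's theorem, $c(\alpha,\beta)=\int_{\mathbb R}y\otimes y:\nabla\lambda\,dx_1$ at $z=1$, where $y,\lambda$ now belong to the line datum $\sigma\delta(x_1)$. Write $(\lambda_1,\lambda_3)=(\partial_z\psi,-\partial_1\psi)$. With the frequency $\zeta\in\mathbb R$, the equations are
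$$(\zeta^2-\partial_z^2)\hat\lambda_2=-i\alpha\beta\zeta z\,e^{-|\zeta|z},\qquad(\partial_z^2-\zeta^2)^2\hat\psi=i\zeta\big(2\alpha^2(1-|\zeta|z)+\beta^2\big)e^{-|\zeta|z}.$$
Their decaying solutions with zero boundary values are
$$\hat\lambda_2=-\frac{i\alpha\beta\operatorname{sgn}\zeta}{4}\Big(z^2+\frac z{|\zeta|}\Big)e^{-|\zeta|z},\qquad\hat\psi=i\operatorname{sgn}\zeta\,\Big(\frac{\beta^2z^2}{8|\zeta|}-\frac{\alpha^2z^3}{12}\Big)e^{-|\zeta|z}.$$
Put $x_1=r\sin\vartheta$ and $z=r\cos\vartheta$. Inversion shows that $(y_1,y_3)$ is radial, with
$$y_r=\frac{\alpha\sin2\vartheta}{\pi r},\qquad y_2=\frac{\beta\cos\vartheta}{\pi r},\qquad\lambda_2=\frac{\alpha\beta r}{4\pi}(\cos^2\vartheta\sin\vartheta+\vartheta\cos\vartheta),$$
$$\lambda_r=-\frac{\partial_\vartheta\psi}r,\qquad\psi=\frac{r^2}\pi\Big(\frac{\alpha^2\cos^3\vartheta\sin\vartheta}{12}-\frac{\beta^2\vartheta\cos^2\vartheta}8\Big).$$
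Since $\lambda$ is homogeneous of degree one, $y\otimes y:\nabla\lambda=r^{-1}y_r(y_r\lambda_r+y_2\lambda_2)$. One integration by parts gives
$$\begin{aligned}\pi^3c(\alpha,\beta)&=\int_{-\pi/2}^{\pi/2}2\alpha^2\sin4\vartheta\,\Big(\frac{\alpha^2\cos^3\vartheta\sin\vartheta}{12}-\frac{\beta^2\vartheta\cos^2\vartheta}{8}\Big)d\vartheta\\&\quad+\frac{\alpha^2\beta^2}2\int_{-\pi/2}^{\pi/2}(\sin^2\vartheta\cos^4\vartheta+\vartheta\sin\vartheta\cos^3\vartheta)\,d\vartheta\\&=\frac\pi{96}\alpha^4-\frac\pi{96}\alpha^2\beta^2+\frac{5\pi}{64}\alpha^2\beta^2=\frac{\pi}{192}(2\alpha^4+13\alpha^2\beta^2).\end{aligned}$$
The coefficient in (5.3) is thus positive on the unit circle. Choose a small rational $\omega$ and rational translations, and dilate $A_1\cup A_2$ into the disc. $\square$

## 6 Removal of the tangential component

Throughout this section, $(y_\theta)_{|\theta|\le\varrho}$ is a non-singular family with
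$$|\mathcal L(y_\theta-\bar y)-\theta|\le\varrho/2,\tag{6.1}$$
for which $u^\theta=y_\theta|_\Gamma-g$ is tangential and supported in a fixed compact subset of $\Gamma_c$.

### 6.1 A tree of controls

Fix $A$ from Lemma 5.1, and fix one smooth profile $\varphi^\flat$ as in Section 5. We choose four absolute constants in this order:

1. a small amplitude $\delta$;
2. a number $\kappa\in(1/2,1)$ with $\kappa\delta+c_0\kappa^3\delta^3>\delta$;
3. a small tolerance $\varepsilon$;
4. a large integer $M$ such that $A$ consists of $M$ squares of a finer grid.

Put
$$\Lambda=M/\kappa,\qquad R=\Lambda^{1/4},\qquad d=\frac{\log M}{\log\Lambda}<1.$$
Constants $C,C_0,C_1$ below are absolute and independent of $\delta,\varepsilon,M$. Constants $C'$ may also depend on these numbers, on $\Omega$ and on the family. Afterwards we choose a small $w_*>0$ and finally a small length $\ell_0$. No choice depends on the depth $k\ge1$ of the tree.

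Take a maximal $\ell_0$-separated subset of $\Gamma$ and its Voronoi cells. The *roots* $Q$ are those points $x_Q$ whose cells meet the supports of the $u^\theta$. Let $s_Q$ be the tangential part at $x_Q$ of the integral of $u^\theta$ over the cell. We set $h_0=C'\ell_0^2$, with $C'$ so large that
$$|s_Q|\le\delta h_0\quad\text{for all roots and all }\theta.\tag{6.2}$$

A node $Q$ of level $i$ has a centre $x_Q\in\Gamma$ and the size $h_Q=h_i=h_0\Lambda^{-i}$. Roots have level zero. Choose Cartesian coordinates at $x_Q$ in which $N(x_Q)=e_3$ and $\Gamma$ is a graph $x_3=f(x_1,x_2)$. Put
$$X=(x_1,x_2,x_3-f(x_1,x_2))/h_Q.$$
The $M$ *children* $Q'$ of $Q$ are the points of $\Gamma$ whose $X$-coordinates are the centres of the squares of $A$. Nodes of level $k$ are *leaves* and have no children. With $r_Q=|x-x_Q|$, define
$$w_Q=\frac{h_Q^{3/4}}{(h_Q+r_Q)^{7/4}},\qquad\tilde w_Q=\frac{h_Q^{5/4}}{(h_Q+r_Q)^{9/4}},\qquad w^2=w_*^2+\sum_Qw_Q^2.$$

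Let $\chi_R(X)$ be a smooth radial cut-off, equal to one for $|X|\le R$ and to zero for $|X|\ge2R$. Define $\Psi_R$ like $\Psi$, with the factor $\chi_R^2$ in the integral. Then $|\Psi_R-\Psi|\le C/R$, and $\Psi_R-\mathrm{id}$ has Lipschitz constant at most $C\delta$ on $|\sigma|\le2\delta$. We use the profile $\varphi^\flat$ at leaves and $1_A/|A|$ at all other nodes.

Now let $\theta$ and a matrix field $F$ with $|F|\le\varepsilon w^2$ be given. Split $F=F_*+\sum F_Q$, where $F_Q=Fw_Q^2/w^2$ and $F_*=Fw_*^2/w^2$. Starting at the roots, determine $\sigma_Q$ from
$$h_Q\Psi_R(\sigma_Q)+\Big(\int_\Omega F_Q\,N(x_Q)\,dx\Big)_\tau=s_Q.\tag{6.3}$$
For each child $Q'$, let $s_{Q'}$ be the tangential part at $x_{Q'}$ of $h_Q\sigma_Q/M$.

**Lemma 6.1.** *This recursion is well defined, depends continuously on $\theta$ and $F\in L^1$, and gives $|s_Q|\le\delta h_Q$ and $|\sigma_Q|\le2\delta$ at all nodes.*

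*Proof.* The bound on $s_Q$ holds at roots by (6.2). Suppose it holds at $Q$. The integral in (6.3) is at most $C\varepsilon h_Q$, so the contraction principle gives a unique $\sigma_Q$ with $|\sigma_Q|\le2\delta$. If $Q$ is not a leaf, Lemma 5.1 yields
$$|\sigma_Q|+c_0|\sigma_Q|^3\le\delta+C\varepsilon+C/R<\kappa\delta+c_0\kappa^3\delta^3.$$
Hence $|\sigma_Q|\le\kappa\delta$ and $|s_{Q'}|\le\kappa\delta h_Q/M=\delta h_{Q'}$. $\square$

Define the core and the tail of a node by
$$Y_Q=h_Q^{-1}\chi_R(X)\,Y_{\sigma_Q}(X),\qquad t_Q=(1-\chi_R(X))\,P(\cdot,x_Q)s_Q.$$
For a leaf, let $u_Q$ be the tangential part of $h_Q^{-1}\varphi^\flat(X_1,X_2)\sigma_Q$ on $\Gamma$. The control is $u_k=\sum_{\text{leaves}}u_Q$. Put
$$Z_Q=\mathcal G(Y_Q\otimes Y_Q+F_Q)+\sum_{Q'}t_{Q'}-Y_Q-t_Q,\qquad Z_*=\sum_{\text{roots}}t_Q-Pu^\theta,$$
where for a leaf the sum over children is replaced by $Pu_Q$. The tails telescope, and therefore
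$$b:=P(u_k-u^\theta)+\mathcal G\Big(\sum_QY_Q\otimes Y_Q+F\Big)=\sum_QY_Q+\sum_QZ_Q+Z_*+\mathcal GF_*.\tag{6.4}$$

### 6.2 Estimates of the errors

**Lemma 6.2.** *We have $|Z_Q|\le C_0\varepsilon W_Q$, where*
$$W_Q=\tilde w_Q+w_Q1_{\{r_Q<3Rh_Q\}}+\max_{Q'}w_{Q'}\,1_{\{r_Q<2h_Q\}}.$$
*The last term is absent for leaves.*

*Proof.* First let $\Omega=\mathbb R^3_+$, $x_Q=0$ and $h_Q=1$. Write $Y=Y_{\sigma}$, $\sigma=\sigma_Q$, and let $e$ be the second term in (6.3). With $Y^R=P_0(\varphi\sigma)+\mathcal G_0(\chi_R^2Y\otimes Y)$,
$$\begin{aligned}Z_Q={}&\Big[\sum t_{Q'}-P_0(\varphi\sigma)\Big]+\chi_R(Y^R-Y)\\&+(1-\chi_R)\big(Y^R-P_0(\cdot,0)\Psi_R(\sigma)\big)+\big[\mathcal G_0F_Q-(1-\chi_R)P_0(\cdot,0)e\big].\end{aligned}$$
By (5.1), the second term is at most $CR^{-3}1_{\{r_Q\le2R\}}\le CR^{-3/4}\tilde w_Q$. By Lemma 2.1, the third is at most $CR^{-1/4}\tilde w_Q$, and the fourth is at most $C\varepsilon(\tilde w_Q+w_Q1_{\{r_Q\le2R\}})$.

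The first term vanishes for a leaf. Otherwise the squares have side comparable to $\Lambda^{-1/2}$, so for $r_Q\ge1$ this term is at most $C\Lambda^{-1/2}r_Q^{-3}$. For $r_Q<1$, let $Q'$ be the nearest child, at distance $\rho$. Lemma 2.2 bounds the term by
$$\frac{C}{1+\Lambda^{1/2}\rho}+|t_{Q'}|,\qquad\text{and}\qquad|t_{Q'}|\le CR^{-1/4}w_{Q'}.$$
If $\rho\ge\Lambda^{-4/9}$, the fraction is at most $C\Lambda^{-1/18}$. If $\rho<\Lambda^{-4/9}$, it is at most $C\Lambda^{-1/36}w_{Q'}$. For large $M$ this proves the claim in the half-space.

Now fix $M$ and return to $\Omega$. For $r_Q\ge3Rh_Q$, Lemma 2.1 and (6.3) give
$$|Z_Q|\le C'h_Q^{3/2}r_Q^{-5/2}.$$
Here the variation of the tangent planes changes the total moment only by $O(h_Q^2)$. So $|Z_Q|\le\varepsilon\tilde w_Q$ for $r_Q\ge Dh_Q$, with $D$ independent of $h_Q$.

On $r_Q\le Dh_Q$ we use the convergence of the rescaled Green tensors. Together with (2.1) and the integrable bound on the rescaled $F_Q$, it shows that $h_QZ_Q$ differs from the corresponding half-space expression by $o(1)$ as $h_0\to0$, uniformly in all data. For the term $Pu_Q$, this convergence is uniform up to the wall by local regularity, since $\varphi^\flat$ is smooth. As $h_Q\tilde w_Q$ is bounded below on this set, the claim follows for small $\ell_0$. $\square$

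**Lemma 6.3.** *For small $\ell_0$,*
$$\sum_QW_Q\le Cw,\quad\sum_Q|Y_Q|\le C\delta w,\quad\sum_{Q_1\ne Q_2}|Y_{Q_1}||Y_{Q_2}|\le C\Lambda^{-1/2}w^2,\quad|Z_*|\le\varepsilon w.$$
*As $\ell_0\to0$, the functions $\sum w_Q^2$, $\sum W_Q$ and $Z_*$ tend to zero locally uniformly in $\Omega$, uniformly in $k$.*

*Proof.* There are $O(h_0^{-1})$ roots, and $M\Lambda^{-5/4}\le1/2$. So $\sum h_Q^{5/4}=O(h_0^{1/4})$. With Lemma 2.2, this gives the last assertion.

Fix $x$. The roots other than the nearest one, together with their descendants, contribute at most $C'h_0^{5/4}\ell_0^{-9/4}\le w_*$ to $\sum W_Q(x)$. It remains to consider the nearest root and its descendants. Among these, the nodes of level $j$ have mutual distances at least $\Lambda^{1/2}h_j/C$.

Let $i$ be the largest level containing a node with $r_Q<2h_Q$, and put $i=-1$ if there is none. If $i\ge0$, then $h_i^{-1}\le Cw(x)$. Let $S_j$ be the sum of the $\tilde w_Q(x)$ over level $j$. By separation,
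$$S_j\le\max_{\text{level }j}w_Q(x)+Ch_{j-1}^{-1},$$
where the last term is absent for $j=0$. The maximum is at most $\min(h_j^{-1},w(x))$. Hence $\sum_{j\le i+1}S_j\le Cw(x)$. The same geometric sum bounds the contributions of the last term in $W_Q$. For $j\ge i+2$, comparison of each node with its parent gives $S_j\le CM\Lambda^{-5/4}S_{j-1}\le S_{j-1}/2$.

At most one node of each level satisfies $r_Q<3Rh_Q$. The deepest of them has $w\ge w_Q\ge R^{-7/4}/(Ch_Q)$. The weights of the others therefore add up to at most $CR^{7/4}\Lambda^{-1}w\le C\Lambda^{-1/2}w$. Since $|Y_Q|\le C\delta w_Q1_{\{r_Q<3Rh_Q\}}$, the first three estimates follow.

Finally, let $Q$ be the nearest root. Lemma 2.2 gives
$$|Z_*|\le C'\frac{\ell_0}{\ell_0+r_Q}+|t_Q|.$$
For $r_Q\ge h_0^{4/9}$ this tends to zero with $\ell_0$, and so it is at most $\varepsilon w_*$. For $r_Q<h_0^{4/9}$ we have $w_Q\ge h_0^{-1/36}/C$, which absorbs the first term. In this range $|t_Q|\le CR^{-1/4}w_Q$, with an absolute constant by the convergence of the Green tensors. $\square$

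### 6.3 Existence of solutions

**Proposition 6.4.** *If $w_*$ and then $\ell_0$ are small enough, then for every depth $k$ there are $\theta$, a control $u_k$ of the above form, and a smooth solution $y_k$ of (1.1) with $y_k=g+u_k$ on $\Gamma$ and $|y_k-y_\theta|\le w$.*

*Proof.* Let $K_\theta v=G\Pi v-\mathcal G(y_\theta\otimes v+v\otimes y_\theta)$. This operator is bounded from $L^4$ to $L^\infty$ and compact on $L^\infty$. By non-singularity, $I+K_\theta$ is invertible on $L^\infty$, uniformly in $\theta$. Put
$$E=\Big\{w\le1+4\varepsilon^{-1}\max_\theta\|y_\theta\|_\infty\Big\}.$$
Take $w_*<1$. By Lemma 6.3, $\Omega\setminus E$ lies in a collar of $\Gamma$ whose width tends to zero with $\ell_0$. Thus $I+K_\theta1_E$ is uniformly invertible as well, and $\Pi1_E=\Pi$.

Given $(\theta,F)$, let $v$ solve $v+K_\theta(1_Ev)=b$, with $b$ from (6.4). We have $|\mathcal GF_*|\le C'w_*^2$. By Lemmas 6.2 and 6.3, $1_E(b-\mathcal GF_*)$ is uniformly bounded and tends to zero locally uniformly, hence in $L^4$. Consequently
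$$\|v-b\|_\infty+\|\mathcal GF_*\|_\infty\le C'w_*^2+o(1)\le\varepsilon w_*,$$
if $w_*$ and then $\ell_0$ are small. The same lemmas now give
$$\Big|v-\sum_QY_Q\Big|\le C_1\varepsilon w,\qquad|v|\le(C\delta+C_1\varepsilon)w\le w.\tag{6.5}$$

Define
$$F^+=v\otimes v-\sum_QY_Q\otimes Y_Q+1_{\Omega\setminus E}\,(y_\theta\otimes v+v\otimes y_\theta),\qquad\theta^+=\theta-\mathcal L(y_\theta+v-\bar y).$$
By (6.5), Lemma 6.3 and the definition of $E$,
$$|F^+|\le\big(CC_1\delta\varepsilon+C_1^2\varepsilon^2+C\Lambda^{-1/2}+\varepsilon/2\big)w^2\le\varepsilon w^2.$$
The last inequality holds by the order in which $\delta,\varepsilon,M$ were chosen. By (6.1), $|\theta^+|\le\varrho/2+C'w_*\le\varrho$.

So $(\theta,F)\mapsto(\theta^+,F^+)$ maps the closed convex set $\{|\theta|\le\varrho,\ |F|\le\varepsilon w^2\}$ of $\mathbb R^l\times L^4(\Omega)^{3\times3}$ into itself. The tree is finite, so $w$ is bounded. The map is continuous and compact, because $\mathcal G:L^4\to L^\infty$ is compact and the other terms depend continuously on finitely many parameters. Schauder's theorem gives a fixed point. At this point
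$$v=P(u_k-u^\theta)+\mathcal G(v\otimes v+y_\theta\otimes v+v\otimes y_\theta)-G\Pi v.$$
Hence $y_k=y_\theta+v$ is a bounded, and therefore smooth, solution of (2.3) with boundary values $g+u_k$. The identity $\theta^+=\theta$ means $\mathcal L(y_k-\bar y)=0$, so (2.3) reduces to (1.1). $\square$

### 6.4 Proof of Theorem 3.1

Take the family of Lemma 2.4 with $\Gamma'\Subset\Gamma_c$ and small $\varrho$. The function $(g-y_\theta)\cdot N$ has compact support in $\Gamma_c$ and integral zero on each component. It is therefore the surface divergence of a smooth tangential field with compact support in $\Gamma_c$. These functions lie in a finite-dimensional space, so the field can be chosen continuously in $\theta$, with fixed support.

By a partition of unity and subdivision into equal parts, this field is a finite sum of fields $\beta_\theta e_\perp$ with $|\beta_\theta|\le\beta_*$. Apply Lemma 4.1 to them one after the other. We obtain a family that satisfies the assumptions of Section 6 and is as close to $\bar y$ as we wish on a compact neighbourhood of $K$.

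Proposition 6.4 gives $y_k$ and $u_k$ for all $k$. On that neighbourhood $|y_k-y_\theta|\le2w_*$, if $\ell_0$ is small. Interior regularity and interpolation give (a).

From now on $\ell_0$ is fixed, and $C'$ may depend on it. There are $C'M^i=C'h_i^{-d}$ nodes of level $i$. Hence
$$\|u_k\|_{L^r(\Gamma)}^r\le C'h_k^{2-r-d},$$
which proves (b).

Let $\Sigma$ be the set of accumulation points of the centres of the infinite tree. For small $\ell_0$ it is a compact subset of $\Gamma_c$. For each $i$ it is covered by the balls $B_{h_i}(x_Q)$ of level $i$, and each of these balls meets $\Sigma$. Thus its upper box dimension is at most $d$, and
$$|\{\operatorname{dist}(\cdot,\Sigma)<t\}|\le C't^{3-d}\qquad(0<t<1).\tag{6.6}$$

Put $\rho=h_k+\operatorname{dist}(x,\Sigma)$. A ball of radius $t\ge h_i$ contains at most $C'(t/h_i)^d$ nodes of level $i$. Summing over dyadic annuli, we see that level $i\le k$ contributes to $w(x)^2$ at most $C'h_i^{-2}$ if $h_i\ge\rho$, and at most $C'(h_i/\rho)^{3/2-d}\rho^{-2}$ if $h_i<\rho$. Therefore $w\le C'/\rho$ and $|y_k|\le C'/\rho$, uniformly in $k$.

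Rescale to a ball about $x$ whose radius is a small multiple of $\rho$. The rescaled solutions are uniformly bounded, and their boundary values are uniformly bounded in every $C^i$. Local regularity gives
$$|\nabla^iy_k|\le C'_i\operatorname{dist}(\cdot,\Sigma)^{-1-i}.$$
A subsequence thus converges in $C^\infty_{\rm loc}(\bar\Omega\setminus\Sigma)$ to a solution $y$ of (1.1). By (6.6) and dominated convergence, it also converges in $W^{1,q}\cap L^{2q}$ whenever $2q<3-d$. Continuity of the trace and (b) give $y|_\Gamma=g$. This proves (c). $\square$

## References

[1] N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.*, 36:235–249, 1957.

[2] A. Cheskidov and X. Luo. Stationary and discontinuous weak solutions of the Navier–Stokes equations. arXiv:1901.07485.

[3] M. del Pino, M. Musso, and F. Pacard. Boundary singularities for weak solutions of semilinear elliptic problems. *J. Funct. Anal.*, 253:241–272, 2007.

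[4] C. Fabre and G. Lebeau. Prolongement unique des solutions de l'équation de Stokes. *Comm. Partial Differential Equations*, 21:573–596, 1996.

[5] L. E. Fraenkel. Laminar flow in symmetrical channels with slightly curved walls, I. *Proc. Roy. Soc. London Ser. A*, 267:119–138, 1962.

[6] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*. Springer, second edition, 2011.

[7] G. P. Galdi, C. G. Simader, and H. Sohr. A class of solutions to stationary Stokes and Navier–Stokes equations with boundary data in $W^{-1/q,q}$. *Math. Ann.*, 331:41–74, 2005.

[8] J. Guillod and P. Wittwer. On the stationary Navier–Stokes equations in the half-plane. *Ann. Henri Poincaré*, 17:3287–3319, 2016.

[9] C. John and D. Wachsmuth. Optimal Dirichlet boundary control of Navier–Stokes equations with state constraint. RICAM-Report 2009-18.

[10] K. Kang. On regularity of stationary Stokes and Navier–Stokes equations near boundary. *J. Math. Fluid Mech.*, 6:78–101, 2004.

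[11] M. V. Korobkov, K. Pileckas, and R. Russo. Solution of Leray's problem for stationary Navier–Stokes equations in plane and axially symmetric spatial domains. *Ann. of Math.*, 181:769–807, 2015.

[12] J. Leray. Étude de diverses équations intégrales non linéaires et de quelques problèmes que pose l'hydrodynamique. *J. Math. Pures Appl.*, 12:1–82, 1933.

[13] E. Marušić-Paloka. Solvability of the Navier–Stokes system with $L^2$ boundary data. *Appl. Math. Optim.*, 41:365–375, 2000.

[14] N. Riley. Steady streaming. *Annu. Rev. Fluid Mech.*, 33:43–65, 2001.

[15] A. Russo and G. Starita. On the existence of steady-state solutions to the Navier–Stokes system for large fluxes. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)*, 7:171–180, 2008.

[16] V. A. Solonnikov. On Green's matrices for elliptic boundary value problems, I. *Proc. Steklov Inst. Math.*, 110, 1970.

[17] V. Šverák. On Landau's solutions of the Navier–Stokes equations. *J. Math. Sci.*, 179:208–228, 2011.

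[18] Z. Zhang. Leray's problem for the stationary Navier–Stokes equations with low-regularity data in planar and three-dimensional axisymmetric Lipschitz domains. arXiv:2611.29707.

[19] X. Zhao. Compactly supported finite-energy stationary solutions of the three-dimensional Navier–Stokes equations. arXiv:2608.17383.
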